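\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\longarc}{\operatorname{long}}
\newcommand{\lout}{\ell_{\mathrm{out}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\title{A $6$-Approximation for Asymmetric $\beta$-TSP\\ for Every Fixed $\beta<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the asymmetric traveling salesman problem (ATSP), one seeks a shortest
Hamiltonian cycle in a complete digraph whose lengths obey the triangle
inequality. We consider asymmetric $\beta$-TSP, in which
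\[
  \ell_{uw}\le\beta(\ell_{uv}+\ell_{vw})
  \qquad\text{for all distinct }u,v,w,
  \qquad \beta\in\left[\tfrac12,1\right].
\]
The ratios of earlier algorithms for this problem grow like $1/(1-\beta)$.
For $\beta$ near $1$ they are therefore weaker than the guarantee for general
ATSP, which Vygen recently brought below $15$. We give a deterministic
polynomial-time $6$-approximation for every fixed $\beta<1$. The same algorithm
handles every asymmetric metric on $n$ points with lengths between $1$ and
$O(\log n)$. For general ATSP, that is $\beta=1$, we obtain ratio $6$ in the
subexponential time $2^{O(\sqrt{n\log n})}$. Both results rest on a lemma that
cheaply extends a closed walk to a tour, provided that the vertices it misses
carry a small part of the cost of a fractional solution.
\end{abstract}

\section{Introduction}

The asymmetric traveling salesman problem (ATSP) is much less well understood
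than its symmetric counterpart. Svensson~\cite{Sve15} found a constant-factor
approximation for node-weighted digraphs, and Svensson, Tarnawski, and
V\'egh~\cite{STV20} found one for all asymmetric metrics. Traub and
Vygen~\cite{TV22} reduced the factor to $22+\eps$, and Vygen~\cite{Vyg26}
brought it below $15$. On the negative side, ratios below $75/74$ are
NP-hard~\cite{KLS15}. We ask how much can be gained when the triangle
inequality holds with a little room to spare.

Let $V$ be a set of $n\ge3$ vertices, with a positive rational length
$\ell_{uv}$ for each ordered pair of distinct vertices. An instance of
\emph{asymmetric $\beta$-TSP}, for $1/2\le\beta\le1$, satisfies
\begin{equation}\label{eq:beta}
  \ell_{uw}\le\beta(\ell_{uv}+\ell_{vw})
  \qquad\text{for all distinct }u,v,w.
\end{equation}
The case $\beta=1$ is ATSP. We write $\OPT$ for the length of a shortest tour,
and $\poly$ for a polynomial in the input size whose degree is an absolute
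constant.

Liu, Spalding-Jamieson, and Zheng~\cite{LSZ26} recently improved the bounds for
symmetric $\beta$-TSP by balancing two constructions against each other. They
point out that positive service times at the vertices produce
\eqref{eq:beta} for some $\beta<1$. This remains true with asymmetric travel
times, and it shows why a bound that is uniform in $\beta$ is hard to get.
Adding an arbitrarily small constant to all lengths turns any ATSP instance
into one with $\beta<1$. Hence a guarantee relative to the Held--Karp
relaxation that holds for all $\beta<1$ would bound the integrality gap of
general ATSP. We will use a stronger relaxation.

Bounded metrics~\cite{EK06} are a closely related class. To treat both classes
together, put $\ell_{vv}=0$ and define the \emph{spread} of an ATSP instance by
\[
  \sigma=\frac1{\OPT}\,\min_{r\in V}\sum_{v\in V}(\ell_{rv}+\ell_{vr}).
\]
If all lengths lie in $[1,\Delta]$, then $\sigma\le2\Delta$. This covers the
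metric of an unweighted digraph of diameter $\Delta$. We will see that
\eqref{eq:beta} with $\beta<1$ implies $\sigma\le2/(1-\beta)$.

\subsection{Our results}

Chandran and Ram~\cite{CR02} gave a $\beta/(1-\beta)$-approximation for
asymmetric $\beta$-TSP. Bl\"aser, Manthey, and Sgall~\cite{BMS06} obtained
$(1+\beta)/(2-\beta-\beta^3)$. Kowalik and Mucha~\cite{KM09} obtained
$1/(2(1-\beta))$ and, for $\beta$ above roughly $0.7$,
\[
  \frac{2-\beta}{3(1-\beta)}+O(1/n).
\]
All of these ratios diverge as $\beta\to1$. Ours stays bounded.

\begin{theorem}\label{thm:beta}
For $1/2\le\beta<1$, asymmetric $\beta$-TSP has a deterministic
$6$-approximation with running time $2^{O(1/(1-\beta))}\poly$. For every fixed
$\beta<1$ and $\eps>0$, it also has a deterministic polynomial-time algorithm
with ratio $1+\ln\frac1{1-\beta}+\eps$.
\end{theorem}

The first guarantee is the main one. It uses only the triangle inequality and
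the bound on the spread, and it takes polynomial time whenever
$\sigma=O(\log n)$ (Theorem~\ref{thm:spread}). The second is a by-product, and
improves on Kowalik and Mucha for all $\beta\ge0.89$. Table~\ref{tab} gives
some values. A recent preprint of Hajiaghayi and Yun~\cite{HY26} announces a
further improvement for general ATSP; our numerical comparison is with Vygen's
bound only.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
$\beta$ & $0.9$ & $0.95$ & $0.99$ & $0.999$ & $\to1$\\ \hline
Kowalik and Mucha~\cite{KM09} & $3.67$ & $7$ & $33.7$ & $334$ & $\infty$\\
General ATSP~\cite{Vyg26} & $<15$ & $<15$ & $<15$ & $<15$ & $<15$\\
Theorem~\ref{thm:beta} & $3.31$ & $4$ & $5.61$ & $6$ & $6$
\end{tabular}
\caption{Polynomial-time approximation ratios for fixed $\beta$.}
\label{tab}
\end{table}

The same ratio can be reached for general ATSP in subexponential time.

\begin{theorem}\label{thm:general}
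ATSP has a deterministic $6$-approximation with running time
$2^{O(\sqrt{n\log n})}\poly$.
\end{theorem}

We do not obtain polynomial time at $\beta=1$, nor a new bound on the
Held--Karp integrality gap.

Our algorithms sample walks from a linear program and then attach the vertices
that were missed. This plan has been used for symmetric routing problems by
Friggstad, Mousavi, Rahgoshay, and Salavatipour~\cite{FMRS22} and by B\"ohm,
Friggstad, M\"omke, and Spoerhase~\cite{BFMS25}. In a symmetric metric the
missed vertices can be attached by a doubled forest. In a digraph this is not
possible, and our main contribution is a substitute,
Lemma~\ref{lem:complete}. Its proof builds on Svensson's merging
algorithm~\cite{Sve15} and on the laminar framework of~\cite{STV20,TV22}. The
new point is that the large constant of that framework is paid only on arcs
between missed vertices. Sampling makes the cost of these arcs decay
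exponentially, so the large constant affects the final ratio only through its
logarithm.

\section{Two Complementary Steps}

The first step of the algorithm builds a closed walk, the \emph{backbone},
which may miss some vertices. The second step attaches them. A longer backbone
makes the second step cheaper, and we choose its length to balance the two
costs.

A \emph{circulation} is a nonnegative vector on the arcs that conserves flow at
every vertex. An arc multiset is \emph{Eulerian} if its incidence vector is a
circulation; it need not be connected. We write $\delta^-(S)$ for the set of
arcs entering $S$, $x[S]$ for the restriction of $x$ to the arcs with both ends
in $S$, and $\ell(x)=\sum_e\ell_ex_e$.

Given a root $r$ and an integer $K$, let $\mathcal C$ be the set of directed
cycles that consist of $r$ and at most $K$ other vertices. We use the
relaxation
\begin{equation}\label{eq:lp}
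  \min\Bigl\{\sum_{C\in\mathcal C}\ell(C)z_C:\
  \sum_{C\ni v}z_C\ge1\ \ (v\ne r),\ \ z\ge0\Bigr\}.
\end{equation}

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{%
\textbf{Algorithm 1.}
\emph{Input:} an ATSP instance and a number $M\ge\sigma$.
\begin{enumerate}
\item Let $r$ attain the minimum in the definition of $\sigma$, and let
$K=\lceil1000M\rceil$. Find an optimal solution $z$ of \eqref{eq:lp}, and put
$x_e=\sum_{C\ni e}z_C$.
\item Compute a backbone $B$ by Lemma~\ref{lem:backbone}, with $\gamma=3$ and
$p_v=26.32\sum_u\ell_{uv}x_{uv}$.
\item Compute $F$ by Lemma~\ref{lem:complete}, with $A=V(B)$. Return the tour
obtained by shortcutting an Euler tour of $B\cup F$.
\end{enumerate}}}
\medskip

\begin{theorem}\label{thm:spread}
On an ATSP instance of spread at most $M$, Algorithm~1 runs in time
$2^{O(M)}\poly$ and returns a tour of length at most $6\OPT$.
\end{theorem}

\subsection{The two estimates}

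We begin with the only place where $\beta$ is used. Let
$\longarc(v)=\max_w\ell_{vw}$.

\begin{observation}\label{obs:long}
Every asymmetric $\beta$-TSP instance with $\beta<1$ satisfies
\[
  \sum_v\longarc(v)\le\frac{\OPT}{1-\beta}
  \qquad\text{and}\qquad
  \sigma\le\frac2{1-\beta}.
\]
\end{observation}

\begin{proof}
Let $v^+$ follow $v$ on an optimal tour. For every $w\ne v$ we have
$\ell_{vw}\le\ell_{vv^+}+\beta\longarc(v^+)$. This is immediate if $w=v^+$, and
follows from \eqref{eq:beta} otherwise. Maximizing over $w$ and summing over
$v$ gives the first claim. In particular,
$\sum_v\ell_{vr}\le\OPT/(1-\beta)$ for every $r$. Reversing all arcs gives the
same bound for $\sum_v\ell_{rv}$.
\end{proof}

\begin{observation}\label{obs:lp}
For the root chosen in Step~1, the value of \eqref{eq:lp} is at most
$(1+\sigma/K)\OPT$. An optimal solution with polynomial support can be found in
time $2^{O(K)}\poly$.
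\end{observation}

\begin{proof}
Write an optimal tour as $r,v_1,\dots,v_{n-1}$, and choose a residue $a$ modulo
$K$. For each $i\equiv a$ with $1\le i\le n-2$, replace the arc $v_iv_{i+1}$ by
$v_ir$ and $rv_{i+1}$. The result is a cover of $V$ by cycles of $\mathcal C$.
Summed over all $K$ residues, the added arcs have length at most $\sigma\OPT$.
The best residue gives the stated bound.

The dual of \eqref{eq:lp} has one variable for each $v\ne r$. Its separation
problem asks for a cycle of $\mathcal C$ of minimum weight, where weights may
be negative. Derandomized color-coding~\cite{AYZ95} finds a minimum-weight
simple path with prescribed ends and $O(K)$ arcs in time $2^{O(K)}\poly$, for
arbitrary rational weights. After splitting $r$ into two vertices, this solves
the separation problem. The ellipsoid method then yields the primal
solution~\cite{GLS88}.
\end{proof}

The first estimate concerns the backbone.

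\begin{lemma}\label{lem:backbone}
Let $z$ be feasible for \eqref{eq:lp}, with polynomial support, and let
$x_e=\sum_{C\ni e}z_C$. Given rational numbers $\gamma\ge0$ and $p_v\ge0$, one
can find in polynomial time a closed walk $B$ through $r$ such that
\[
  \ell(B)+\sum_{v\notin V(B)}p_v
  \le\gamma\,\ell(x)+e^{-\gamma}\sum_vp_v.
\]
\end{lemma}

\begin{proof}
Select each cycle $C$ independently with probability $\min\{1,\gamma z_C\}$,
and concatenate the selected cycles at $r$. The walk may consist of $r$ alone.
Its expected length is at most $\gamma\ell(x)$. A vertex $v\ne r$ is missed
with probability at most $\prod_{C\ni v}e^{-\gamma z_C}\le e^{-\gamma}$. Thus
the inequality holds in expectation. The conditional expectations of its left
side are explicit sums of products, so the choices can be fixed one at a time.
\end{proof}

The second estimate holds for every ATSP instance.

\begin{lemma}[Completion]\label{lem:complete}
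Let $\emptyset\ne A\subseteq V$ and $W=V\setminus A$. Let $x$ be a circulation
with $x(\delta^-(S))\ge1$ for every nonempty $S\subseteq W$. One can find in
polynomial time an Eulerian multiset $F$ that connects every vertex of $W$ to
$A$ and satisfies
\[
  \ell(F)\le1.68\,\ell(x)+26.32\,\ell(x[W]).
\]
\end{lemma}

The full proof is in Appendix~\ref{app}. Here is the idea. Call an arc
\emph{inner} if both of its ends lie in $W$, and \emph{outer} otherwise.
Svensson's algorithm rounds a fractional circulation many times, and its total
cost is a large multiple of the LP value. However, only the last rounding has
to contribute outer arcs to the output. We therefore multiply the outer lengths
by a small discount $t$ before solving the LP. The discounted LP has a small
value, so we can afford the large multiple. The rest of the outer length is
paid only once. Trying several values of $t$ gives the stated constants.

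\subsection{Balancing the two steps}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Let $W=V\setminus V(B)$. If $v\in S\subseteq W$, then $r\notin S$, so every
cycle of $\mathcal C$ through $v$ enters $S$. Hence $x(\delta^-(S))\ge1$, and
Lemma~\ref{lem:complete} applies. The multiset $B\cup F$ is Eulerian, connected
and spanning, and shortcutting does not increase its length.

Charging each arc to its head gives
$26.32\,\ell(x[W])\le\sum_{v\in W}p_v$ and $\sum_vp_v=26.32\,\ell(x)$. By
Lemmas~\ref{lem:backbone} and~\ref{lem:complete},
\begin{equation}\label{eq:balance}
\begin{aligned}
  \ell(B)+\ell(F)
  &\le\ell(B)+\sum_{v\in W}p_v+1.68\,\ell(x)\\
  &\le\bigl(3+26.32\,e^{-3}+1.68\bigr)\ell(x)
  \le5.991\,\ell(x).
\end{aligned}
\end{equation}
Observation~\ref{obs:lp} gives the running time and the bound
$\ell(x)\le1.001\OPT$. Finally, $5.991\cdot1.001<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
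The first assertion follows from Theorem~\ref{thm:spread} and
Observation~\ref{obs:long}, with $M=2/(1-\beta)$.

For the second, let $r$ minimize $\longarc(r)$. The proofs of
Observations~\ref{obs:long} and~\ref{obs:lp} apply to any root, and give
$\ell(x)\le\bigl(1+\frac2{(1-\beta)K}\bigr)\OPT$. Apply
Lemma~\ref{lem:backbone} with $p_v=\longarc(v)$, and add one cycle through $r$
and all missed vertices, in any order. By Observation~\ref{obs:long}, the total
length is at most
\[
  \gamma\,\ell(x)+e^{-\gamma}\frac{\OPT}{1-\beta}
  +\frac{\OPT}{(1-\beta)n}.
\]
Choose a rational $\gamma$ sufficiently close to $\ln\frac1{1-\beta}$ and a
sufficiently large constant $K$. This gives the stated ratio once $n$ exceeds a
constant depending on $\beta$ and $\eps$. Smaller instances are solved exactly.
\end{proof}

\section{The Endpoint \texorpdfstring{$\beta=1$}{beta = 1}}

Bounded spread was needed only to join the sampled pieces cheaply. In a general
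instance we can instead guess where the pieces meet.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $K=\lceil\sqrt{n\log n}\,\rceil$ and $s=\lceil n/K\rceil$. We may assume
$s\ge2$. Enumerate the at most $n^s=2^{O(K)}$ sequences $r_1,\dots,r_s$ of
distinct vertices, and put $r_{s+1}=r_1$. Let $\mathcal P_i$ be the set of
simple paths from $r_i$ to $r_{i+1}$ with at most $K$ arcs. Minimize
$\sum_P\ell(P)z_P$ over $z\ge0$, subject to
\[
  \sum_{P\in\mathcal P_i}z_P=1\quad(1\le i\le s),
  \qquad
  \sum_{P\ni v}z_P\ge1\quad(v\notin\{r_1,\dots,r_s\}).
\]
As in Observation~\ref{obs:lp}, each program can be solved, or found
infeasible, in time $2^{O(K)}\poly$. Keep a sequence of minimum value, and put
$x_e=\sum_{P\ni e}z_P$. Then $x$ is a circulation. Taking every $K$th vertex of
an optimal tour shows that $\ell(x)\le\OPT$.

For each $i$, draw three independent paths from $\mathcal P_i$ with
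probabilities $z_P$. Their union $B$ is a closed walk through all the $r_i$, of
expected length $3\ell(x)$. Any other vertex $v$ is missed with probability
\[
  \prod_{i=1}^s\Bigl(1-\sum_{P\in\mathcal P_i,\;P\ni v}z_P\Bigr)^3\le e^{-3}.
\]
Fixing the draws by conditional expectations gives the inequality of
Lemma~\ref{lem:backbone}, with $\gamma=3$ and the numbers $p_v$ of
Algorithm~1. A nonempty set $S\subseteq V\setminus V(B)$ contains no $r_i$, so
every path that meets $S$ enters it. Thus $x(\delta^-(S))\ge1$, and
Lemma~\ref{lem:complete} applies. The calculation \eqref{eq:balance} gives a
tour of length at most $5.991\OPT$.
\end{proof}

\appendix
\section{Proof of the completion lemma}\label{app}

Fix $A$, $W$ and $x$ as in Lemma~\ref{lem:complete}, and assume
$W\ne\emptyset$. Let $\lout$ equal $\ell$ on outer arcs and zero on inner arcs.

\paragraph{Discounting the outer arcs.}
For $t\in[0,1]$, let $c_t$ equal $\ell$ on inner arcs and $t\ell$ on outer
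arcs. Define
\begin{equation}\label{eq:psi}
  \psi(t)=\min\bigl\{c_t(\xi):\ \xi\text{ is a circulation},\
  \xi(\delta^-(S))\ge1\text{ for all }\emptyset\ne S\subseteq W\bigr\}.
\end{equation}
Since $x$ is feasible,
\begin{equation}\label{eq:psibound}
  0\le\psi(t)\le t\,\ell(x)+(1-t)\,\ell(x[W]).
\end{equation}
Most of this appendix proves the following bound for a single discount. The
last paragraph chooses the discount.

\begin{lemma}\label{lem:discount}
Let $t\in(0,1]$ be rational, and let $\xi$ be optimal for \eqref{eq:psi}. One
can find in polynomial time an Eulerian multiset $F$ that connects every vertex
of $W$ to $A$ and satisfies
\[
  \ell(F)\le22.1\,\psi(t)+(1-5t)\,\lout(\xi).
\]
\end{lemma}

Fix $t$ and $\xi$. Write $c=c_t$, and let $G$ be the digraph on $V$ formed by
the support of $\xi$.

\paragraph{A laminar description of the cost.}
The dual of \eqref{eq:psi} maximizes $\sum_Sy_S$ over potentials $\pi$ and
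weights $y_S\ge0$ for $\emptyset\ne S\subseteq W$, subject to
\[
  \sum_{S:\,uv\in\delta^-(S)}y_S\le c_{uv}+\pi_u-\pi_v
  \qquad\text{for every arc }uv.
\]
It can be solved by the ellipsoid method. With an optimal $\pi$ fixed, it is
the dual of a minimum-cost arborescence problem with nonnegative costs, in
which $A$ is contracted to the root. That dual has an optimum with laminar
support $\cL$, computable in polynomial time~\cite{Ful74}. Duality and
complementary slackness give
\begin{equation}\label{eq:laminar}
\begin{gathered}
  \sum_{L\in\cL}y_L=\psi(t),
  \qquad
  \xi(\delta^-(L))=1\quad(L\in\cL),\\
  c_{uv}+\pi_u-\pi_v=\sum_{L\in\cL:\,uv\in\delta^-(L)}y_L
  \quad(uv\in G).
\end{gathered}
\end{equation}

As in~\cite{TV22}, we may assume that $G[L]$ is strongly connected for every
$L\in\cL$. Otherwise, take a minimal $L$ for which this fails, and let $S$ be a
strong component of $G[L]$ that no arc of $G[L]$ enters. Every arc of $G$ that
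enters $S$ also enters $L$. Since
$\xi(\delta^-(S))\ge1=\xi(\delta^-(L))$, the two sets are entered by exactly
the same arcs of $G$. Moving the weight $y_L$ to $S$ therefore preserves
\eqref{eq:laminar}. It also preserves laminarity, because each member of $\cL$
properly inside $L$ is strongly connected, and so lies in $S$ or misses it. At
most $|\cL|$ such replacements are needed.

The potentials cancel on Eulerian multisets. Hence every Eulerian $F$ in $G$
satisfies
\begin{equation}\label{eq:cost}
  c(F)=\sum_{L\in\cL}y_L\,|F\cap\delta^-(L)|.
\end{equation}

Let $\cU$ be the partition of $W$ into the maximal members of $\cL$ and the
remaining singletons. Give those singletons weight $y_U=0$. For $U\in\cU$,
define
\[
  \val(U)=\sum_{L\in\cL,\;L\subsetneq U}y_L,
  \qquad
  D(U)=\max_{u,v\in U}\ \min_P\sum_{L\in\cL,\;L\subsetneq U}y_L\,k_L(P).
\]
Here $P$ ranges over the $u$--$v$ paths in $G[U]$, and $k_L(P)$ counts the
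entries of $P$ into $L$, with a start in $L$ counted as an entry. Call a path
attaining the inner minimum a \emph{best} path. It can be found by a
shortest-path computation.

\begin{observation}\label{obs:inside}
Every $U\in\cU$ satisfies $\val(U)-D(U)\le\ell(\xi[U])$.
\end{observation}

\begin{proof}
This is trivial if $U\notin\cL$. Otherwise exactly one unit of $\xi$ enters
$U$. Thus $\xi[U]$ decomposes into cycles and into paths of total weight one,
which lead from the heads of entering arcs to the tails of leaving arcs. Paths
without arcs are allowed. Drop the cycles, replace each path by a best path
with the same ends, and call the resulting flow $\xi'$.

The flows $\xi[U]$ and $\xi'$ have the same starts and ends, so the potentials
cancel in $c(\xi[U])-c(\xi')$. By \eqref{eq:laminar}, this difference is the
difference between their $y$-weighted numbers of entries into the sets
$L\subsetneq U$. Count starts as entries for both flows. The weighted number
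for $\xi[U]$ is then $\sum_{L\subsetneq U}y_L\,\xi(\delta^-(L))=\val(U)$, and
the one for $\xi'$ is at most $D(U)$. The claim follows because $c(\xi')\ge0$
and $c=\ell$ inside $U$.
\end{proof}

\paragraph{The Traub--Vygen black box.}
Inside each $U$ we use the following result.

\begin{theorem}[Traub and Vygen~\cite{TV22}]\label{thm:tv}
Let $G'$ be a strongly connected digraph with a circulation that is positive on
every arc and sends at least one unit into every nonempty proper vertex set.
Let $\cL'$ be a laminar family with weights $y\ge0$. Suppose that each member
induces a strongly connected subgraph and is entered by exactly one unit. For
any $U\in\cL'$, one can find in polynomial time a closed walk $Q_U$ in $G'[U]$
that visits all of $U$ and satisfies
\[
  \sum_{L\in\cL'}y_L\,|Q_U\cap\delta^-(L)|
  \le6\val(U)+16.1\bigl(\val(U)-D(U)\bigr).
\]
\end{theorem}

This is the bound
$(2\kappa+2)\operatorname{value}(U)+(\kappa+\eta)(\operatorname{value}(U)-D_U)$
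for their recursive reduction to vertebrate pairs. We use it with their
algorithm for $(\kappa,\eta)=(2,14+\eps)$ and with $\eps=0.1$. They charge half
of $y_L$ for entering $L$ and half for leaving it. Their $D_U$ is measured
along particular paths, so it is at least our $D(U)$, and their bound implies
the one above.

For $U\in\cU\cap\cL$, apply Theorem~\ref{thm:tv} to $G$ with $V\setminus U$
contracted to one vertex, and to the members of $\cL$ contained in $U$. The cut
condition holds for subsets of $U$ by \eqref{eq:psi}, and for their complements
by flow conservation. By \eqref{eq:cost}, we obtain a closed walk $Q_U$ through
all of $U$ with
\begin{equation}\label{eq:QU}
  c(Q_U)\le6\val(U)+16.1\bigl(\val(U)-D(U)\bigr).
\end{equation}
For the remaining singletons, let $Q_U$ have no arcs.

\paragraph{Connecting the maximal sets.}
Contract each $U\in\cU$ to a node, discarding loops. This turns $G$ into a
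digraph $\Gamma$ on $A\cup\cU$, on which $\xi$ is still a circulation. Give
node $U$ the weight $w_U=y_U+D(U)$. Exactly one unit of $\xi$ enters each node
of positive weight. Put $w(\cU)=\sum_Uw_U$, and for an arc multiset $J$ put
\[
  w(J)=\sum_{U\in\cU}w_U\,|J\cap\delta^-(U)|.
\]
Inner arcs now join two nodes of $\cU$, and outer arcs meet $A$.

\begin{lemma}\label{lem:cover}
Let $S_1,\dots,S_k$ partition $\cU$ into sets that induce strongly connected
subgraphs of $\Gamma$. One can find in polynomial time an Eulerian multiset $J$
in $\Gamma$ that enters every $S_i$, enters every node of positive weight at
most twice, and satisfies $\lout(J)\le\lout(\xi)$.
\end{lemma}

\begin{proof}
Add a new node $a_i$ for each $i$. Form an auxiliary digraph in which an arc
entering $S_i$ may have its head moved to $a_i$, and an arc leaving $S_i$ may
have its tail moved to $a_i$. Each arc thus has at most four versions, all with
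its original $\lout$-cost.

Decompose $\xi$ into cycles. A \emph{passage} through $S_i$ is the part of a
cycle between an arc entering $S_i$ and the next arc leaving it. The passages
through $S_i$ have total weight $\xi(\delta^-(S_i))\ge1$. Independently replace
each of them by the single node $a_i$ with probability $1/\xi(\delta^-(S_i))$.
The expected result is a circulation in the auxiliary digraph, of cost
$\lout(\xi)$. It sends exactly one unit through each $a_i$, and at most one
unit through each node of positive weight.

By integrality of minimum-cost circulations, we can find an integral
circulation that meets these conditions and costs no more. Move its arcs back
to their original ends. For each $i$, restore conservation by adding a simple
path in $\Gamma[S_i]$, from the head of the arc that entered $a_i$ to the tail
of the arc that left it. These paths use only inner arcs, and together they
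enter each node at most once.
\end{proof}

The next lemma adapts Svensson's algorithm~\cite{Sve15}, in the form with a
backbone used in~\cite{STV20,TV22}. Since we need a separate bound on the outer
arcs, we prove it in full.

\begin{lemma}\label{lem:merge}
One can find in polynomial time an Eulerian multiset $R$ in $\Gamma$ that
connects every node of $\cU$ to $A$ and satisfies
\[
  w(R)\le12.1\,w(\cU)
  \qquad\text{and}\qquad
  \lout(R)\le\lout(\xi).
\]
\end{lemma}

\begin{proof}
Let $\theta=1/250$, and give node $U$ the mass
$\mu_U=w_U+\theta\,w(\cU)/|\cU|$. If $w(\cU)=0$, take $\mu_U=1$ instead; the
bound on $w(R)$ is then trivial.

We maintain a partition of $\cU$ into \emph{classes} $P_1,P_2,\dots$. Class
$P_i$ has a number $m_i\le\mu(\cU)$ and a closed walk $H_i$ of inner arcs that
visits all of $P_i$, such that
\begin{equation}\label{eq:class}
  (1-\theta)m_i\le\mu(P_i)\le m_i,
  \qquad w(H_i)\le4m_i.
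\end{equation}
The walk $H_i$ may also visit other classes. Initially each node $U$ is a
\emph{fresh singleton}, with number $\mu_U$ and a walk without arcs. We keep
the classes ordered so that $m_1\ge m_2\ge\cdots$. The \emph{index} of a vertex
set is $0$ if it meets $A$, and is otherwise the least $i$ for which it meets
$P_i$.

A \emph{phase} starts with $H$ equal to the multiset union of the $H_i$, and
repeats the following round.
\begin{enumerate}
\item Apply Lemma~\ref{lem:cover} to the components of $(\cU,H)$ to get $J$.
Delete each component of $J$ that lies within one component of $H$. For
$j\ge1$, let $J_j$ be the union of the remaining components of index $j$.
Isolated vertices are not counted as components of $J$.
\item If $\mu(V(J_j))>2m_j$ for some $j$, update the classes as described
below and start a new phase. Otherwise set $X=\emptyset$.
\item Let $Z$ be a component of $(A\cup\cU,\,H\cup J\cup X)$ of largest index
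$j$. If $j=0$, return $R=H\cup J\cup X$.
\item If some cycle $C$ of inner arcs leaves $Z$ and has $w(C)\le2m_j$, add it
to $X$ with label $j$ and go back to step~3. Otherwise add to $H$ the arcs of
$J\cup X$ inside $Z$, and end the round.
\end{enumerate}
The test in step~4 takes one shortest-path computation per inner arc leaving
$Z$. The multiset $H$ is always Eulerian and has only inner arcs. Its
components are therefore strongly connected, as step~1 requires. Each cycle
added to $X$ merges components of $H\cup J\cup X$. Each completed round merges
components of $H$, since $J$ enters all of them. Hence a phase takes polynomial
time.

\emph{Outer cost.}
The output is Eulerian, and all its components meet $A$. Its outer arcs all
belong to the last $J$, so $\lout(R)\le\lout(\xi)$.

\emph{Weight.}
Consider the last phase. Say that arcs are \emph{kept} when they are added to
$H$ or to the output. The initial walks have total weight at most
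$4\sum_im_i$.

Each class lies within one component of $H$, so at most one component has a
given positive index. A cycle with label $j$ therefore joins $P_j$ to a
component of smaller index. Label $j$ is not used again in that round. If the
cycle is kept, its whole component is kept, and the label is never used again.
Thus the kept cycles of $X$ have total weight at most $2\sum_im_i$.

Next we claim that, for each $j\ge1$, arcs of $J_j$ are kept in at most one
round. Suppose they are kept in a round that ends by adding a component $Z$ to
$H$. Then $P_j\subseteq Z$, so $Z$ has an index $i$ with $1\le i\le j$. Suppose
that $J_j$ has a component $Y$ in a later round. It meets $Z$. It is not
contained in $Z$, because it survived the deletion in step~1. As $Y$ is
connected, Eulerian and inner, it contains a simple inner cycle $C$ that leaves
$Z$. By step~2,
\[
  w(C)\le\mu(V(Y))\le2m_j\le2m_i.
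\]
This contradicts the way the earlier round ended, and proves the claim. In any
one round, $w(J_j)\le2\mu(V(J_j))\le4m_j$. So the kept components of positive
index have total weight at most $4\sum_im_i$.

Components of $J$ of index $0$ are kept only in the last round, and have total
weight at most $2w(\cU)$. If $w(\cU)>0$, then \eqref{eq:class} gives
\[
  w(R)\le10\sum_im_i+2w(\cU)
  \le\Bigl(10\,\frac{1+\theta}{1-\theta}+2\Bigr)w(\cU)
  \le12.1\,w(\cU).
\]

\emph{Updating the classes.}
Suppose step~2 finds $m^*:=\mu(V(J_j))>2m_j$. Make $V(J_j)$ a new class, with
number $m^*$ and walk $J_j\cup H_j$. This multiset is connected, because every
component of $J_j$ meets $P_j$. Its weight is at most $2m^*+4m_j\le4m^*$.
Remove the nodes of the new class from the old classes, leaving the old numbers
and walks unchanged. Split any old class that now violates
$\mu(P_i)\ge(1-\theta)m_i$ into fresh singletons. This restores
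\eqref{eq:class}.

To bound the number of updates, consider
\[
  \Phi=\sum_im_i^9\bigl(\mu(P_i)-(1-\theta)m_i\bigr),
  \qquad 0\le\Phi\le\mu(\cU)^{10}.
\]
The new class contributes $\theta(m^*)^{10}$. Every old class that loses a node
has $m_i\le m_j<m^*/2$, so the removals decrease $\Phi$ by at most
$2^{-9}(m^*)^{10}\le\frac\theta2(m^*)^{10}$. Splitting replaces a negative term
by nonnegative ones. Hence $\Phi$ grows by at least $\frac\theta2(m^*)^{10}$.
Since $m^*\ge\theta\mu(\cU)/(2|\cU|)$, there are $O(n^{10})$ phases.
\end{proof}

\paragraph{Counting the cost.}
We now undo the contraction.

\begin{proof}[Proof of Lemma~\ref{lem:discount}]
Take $R$ from Lemma~\ref{lem:merge}. At each node $U$, pair the entering arcs
of $R$ with the leaving arcs, and join each pair by a best path in $G[U]$. The
result is Eulerian in $G$. By \eqref{eq:cost}, each visit to $U$ contributes at
most $y_U+D(U)$ to its $c$-cost, so that cost is at most $w(R)$. Add all the
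walks $Q_U$, and call the union $F$. It connects every vertex of $W$ to $A$,
and $\lout(F)\le\lout(\xi)$.

By Lemma~\ref{lem:merge}, \eqref{eq:QU}, \eqref{eq:laminar} and
Observation~\ref{obs:inside},
\[
\begin{aligned}
  c(F)
  &\le\sum_{U\in\cU}\Bigl(12.1\bigl(y_U+D(U)\bigr)+6\val(U)
      +16.1\bigl(\val(U)-D(U)\bigr)\Bigr)\\
  &=\sum_{U\in\cU}\Bigl(12.1\,y_U+18.1\val(U)
      +4\bigl(\val(U)-D(U)\bigr)\Bigr)\\
  &\le18.1\,\psi(t)+4\,\ell(\xi[W]).
\end{aligned}
\]
Now substitute $\ell(\xi[W])=\psi(t)-t\,\lout(\xi)$ and use
$\ell(F)=c(F)+(1-t)\,\lout(F)$.
\end{proof}

\paragraph{Choosing the discount.}
The outer length of an optimal solution is a slope of the concave function
$\psi$. It cannot be large over a long interval on which $\psi$ stays small.

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $N$ be a constant to be fixed below. Put $h=0.06/N$ and $t_i=ih$. For
$i=1,\dots,N$, find an optimal solution $\xi_i$ for $\psi(t_i)$ and apply
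Lemma~\ref{lem:discount}. Return the shortest of the $N$ results, and call its
length $\lambda$.

Since $\xi_i$ is also feasible at $t_{i-1}$, we have
$\psi(t_{i-1})\le\psi(t_i)-h\,\lout(\xi_i)$. Put
$u_i=\lambda-22.1\,\psi(t_i)$. As $1-5t_i>0$, Lemma~\ref{lem:discount} gives
\[
  u_i\le(1-5t_i)\,\lout(\xi_i)
  \le(1-5t_i)\,\frac{u_{i-1}-u_i}{22.1\,h}.
\]
Rearranging and using $u_0\le\lambda$, we get
\[
  u_N\le\lambda\prod_{i=1}^N\Bigl(1+\frac{22.1\,h}{1-5t_i}\Bigr)^{-1}.
\]
The product does not depend on the instance. As $N\to\infty$ it tends to
\[
  \exp\Bigl(-\int_0^{0.06}\frac{22.1}{1-5t}\,dt\Bigr)=0.7^{4.42}<0.21.
\]
Fix $N$ so that the product is at most $0.21$. Then
$0.79\,\lambda\le22.1\,\psi(0.06)$, and \eqref{eq:psibound} gives
\[
  \lambda\le28\,\psi(0.06)\le1.68\,\ell(x)+26.32\,\ell(x[W]).\qedhere
\]
\end{proof}

\end{document}
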